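\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\title{Sparsity and cost of inverse factorization\\ in terms of the density of states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study approximate inverse factorizations $S^{-1}\approx ZZ^*$ without assuming a bounded condition number. The $n\times n$ matrix $S$ is Hermitian, has its spectrum in $[1/\kappa,1]$, and has couplings of bounded range between points of bounded density in a fixed dimension $d$. Let $N(\lambda)$ be the number of eigenvalues not exceeding $\lambda$ and let
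\[
 \Phi=\sup_{R\ge1}R^{d-1}\inf_{1\le r\le R}rN(r^{-2}).
\]
We give an algorithm that returns a factor with error $\varepsilon$ and at most $(\kappa/\varepsilon)^{o(1)}\Phi$ nonzero entries. For $d\le3$ its cost in exact arithmetic obeys the same bound, with fast matrix multiplication when $d=3$. Conversely, for every prescribed upper bound on $N/n$ we construct matrices all of whose inverse factors have at least a constant times the corresponding value of $\Phi$ entries. The worst case size of the sparsest inverse factor is thus determined for every density of states, up to a factor $\kappa^{o(1)}$.

Among power laws $N(\lambda)=O(n\lambda^{s/2})$, the threshold for linear size is Weyl's law. At fixed accuracy $O(n)$ entries suffice if $s>d$, while order $n\log n$ can be necessary if $s=d$. It also follows that three-dimensional linear systems of this kind with $s\ge2.76$ can be solved in $n^{1+o(1)}$ operations per digit. No ellipticity, smoothness, or diagonal dominance is assumed.
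\end{abstract}

\section{Introduction}
Let $S$ be a Hermitian positive definite matrix. An inverse factor, that is, a matrix $Z$ with $S^{-1}=ZZ^*$, turns the generalized eigenproblem $Fc=\lambda Sc$ into a standard one for $Z^*FZ$, and approximate inverse factors serve as preconditioners. In electronic structure theory $S$ is the overlap matrix of a local basis set. A linear scaling calculation that takes this route needs a matrix $Z$ with $O(n)$ nonzero entries and a small factorization error,
\begin{equation}\label{eq:error}
 \|I-Z^*SZ\|\le\varepsilon .
\end{equation}
Since $Z$ may be multiplied from the right by any unitary matrix, there is much to choose from. We ask how sparse the best choice is and what it costs to compute a choice that is nearly as good.

Rubensson, Artemov, Kruchinina, and Rudberg~\cite{RAKR}, building on~\cite{Niklasson,RBHN}, cut the index set recursively and join the factors of the pieces by iterative refinement. They prove that the corrections in one joining step have a number of significant entries proportional to the cut size. Their analysis assumes that the condition number $\kappa$ is bounded independently of $n$, and so does the decay theory for the inverse square root and the inverse Cholesky factor~\cite{BBR,DMS}. A single near linear dependence in the basis set can destroy this assumption, and discretized elliptic operators do not satisfy it.

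For large $\kappa$ the general theory says little. Up to logarithms, decay bounds allow $n\kappa^{d/2}$ entries in $d$ dimensions. Nested dissection gives an exact factor with $O(n^{2-1/d})$ entries for $d\ge2$~\cite{BT,George}. Truncation can be combined with nested dissection, as Etter does for selected inversion~\cite{Etter}, and this leads to about $n\kappa^{(d-1)/2}$ entries. Decay bounds can also be improved by treating a few eigenvalues as outliers~\cite{FSS}. Nearly linear bounds on size or cost are known under additional structure, for example for elliptic operators~\cite{BPX,SSO} and for diagonally dominant matrices~\cite{ST}.

In the present work we replace the condition number by the density of states. Let $S$ have couplings of bounded range between points of bounded density in $\mathbb R^d$, and let its spectrum lie in $[1/\kappa,1]$. Write $N_S(\lambda)$ for the number of eigenvalues not exceeding $\lambda$, and define
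\begin{equation}\label{eq:Phi}
 \Phi(S)=\sup_{R\ge1}\;R^{d-1}\inf_{1\le r\le R}\;rN_S(r^{-2}).
\end{equation}
The formula combines two effects. Only about $N_S(r^{-2})$ columns of $Z$ need to extend beyond distance $r$. Of these, only the fraction $r/R$ that meets the cuts of a grid of width $R$ needs to extend beyond distance $R$. A column of extent $R$ has about $R^d$ entries. Taking $R=1$, $r=1$, or $r=R$ shows that
\begin{equation}\label{eq:Phi_bounds}
 n\le\Phi(S)\le\min\bigl(n\kappa^{(d-1)/2},\ \tr S^{-d/2}\bigr).
\end{equation}

We prove that $(\kappa/\varepsilon)^{o(1)}\Phi(S)$ entries suffice for~\eqref{eq:error}. For $d\le3$ the factor is computed in that many arithmetic operations, using fast matrix multiplication if $d=3$. We also prove a matching worst case lower bound for every density of states, valid for all inverse factors. For example, among the matrices with $N_S(\lambda)\le n\lambda^{s/2}$ and spectrum in $[1/\kappa,1]$, the worst case number of entries per row in the sparsest factor with $\varepsilon=1/2$ is
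\begin{equation}\label{eq:phases}
 \kappa^{(d-1)/2+o(1)}\ \text{ if } s\le1,\qquad
 \kappa^{(d-s)/2+o(1)}\ \text{ if } 1\le s\le d,\qquad
 O(1)\ \text{ if } s>d .
\end{equation}

The exponent $s=d$ is that of Weyl's law. If $N_S(\lambda)=O(n\lambda^{d/2})$, we obtain factors with $O(n\log n\,(\log\log n)^d)$ entries at fixed accuracy, and we show that order $n\log n$ can be necessary. In three dimensions the general bounds above give $n^{5/3}$ entries for this class. The corresponding linear systems are solved here in $n^{1+o(1)}$ operations per digit. The standard bounds for conjugate gradients give $n^{4/3}$, or about $n^{5/4}$ if the smallest eigenvalues are treated as outliers.

Our constructions draw on diffusion wavelets~\cite{CM}, on wavelets with prescribed vanishing moments~\cite{ABCR,TW}, and on elimination after low rank compression~\cite{spaND,HY}. These connections are discussed at the end of the article.

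In Section~\ref{sec:local} we define local matrices and construct the polynomial used in both upper bounds. In Section~\ref{sec:trace} we prove a trace bound, which gives factors of linear size. Section~\ref{sec:algorithm} contains the algorithm and its analysis, and Section~\ref{sec:lower} the lower bounds. Concluding remarks follow in Section~\ref{sec:concl}.

\section{Local matrices and polynomial refinement}\label{sec:local}
We call a Hermitian matrix $A$ \emph{local} if each index $i$ has a site $x_i\in\mathbb Z^d$ and
\[
 A_{ij}=0\quad\text{whenever}\quad\|x_i-x_j\|_\infty>1 .
\]
The \emph{multiplicity} is the largest number of indices at one site. A matrix with couplings of bounded range between points of bounded density becomes local, with bounded multiplicity, when the points are sorted into cells as wide as the range. Exponentially decaying matrices are treated in Section~\ref{sec:consequences}.

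The matrix $S$ has multiplicity at most $\gamma$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and $\gamma$ unless otherwise stated. Unmarked norms are Euclidean or spectral, and inequalities between matrices refer to the positive semidefinite order. Eigenvalues $\lambda_1\le\lambda_2\le\dots$ are in ascending order, and $\nnz(Z)$ is the number of nonzero entries of $Z$.

\subsection{Counting eigenvalues by cubes}
Consider a tiling of $\mathbb Z^d$ by a regular grid of cubes with $b\ge1$ sites on each side. For a cube $Q$, let $Q^+$ be the union of $Q$ and its $3^d-1$ neighbors. Let $A_{Q^+}$ be the principal submatrix of $A$ on the indices located in $Q^+$. Vectors on a subset of the indices are extended by zero.

\begin{lemma}\label{lem:cubes}
Let $A$ be local.
\begin{enumerate}
\item[(i)] If $v$ is supported in $Q$ and $q$ is a polynomial of degree at most $b$, then $q(A)v=q(A_{Q^+})v$.
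\item[(ii)] For every $\mu$ we have $\sum_QN_{A_{Q^+}}(\mu)\le4^dN_A(\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each multiplication by $A$ enlarges the support by at most one layer of sites, which gives~(i). For~(ii), divide the cubes into $4^d$ classes by their grid coordinates modulo $4$. Within one class the sets $Q^+$ are disjoint and not coupled by $A$. The direct sum of their matrices $A_{Q^+}$ is therefore a principal submatrix of $A$. By Cauchy's interlacing theorem it has at most $N_A(\mu)$ eigenvalues not exceeding $\mu$.
\end{proof}

\subsection{A refinement polynomial}
Iterative refinement started from the identity produces polynomial approximations of $x^{-1/2}$, which correspond to odd approximations of the sign function~\cite{RAKR}. We need one whose degree grows only like $\mu^{-1/2}$ when it is to be accurate on $[\mu,1]$. It is obtained by integrating a Jackson type kernel.

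\begin{lemma}\label{lem:poly}
Let $a\ge3$ be odd, let $\nu\ge2$ be an integer, and put $\eta=2^{-\nu}$. There are real polynomials $p$ and $f$ of degree at most $\nu(a-1)$ such that, with $g(x)=xp(x)^2$, the following hold for $x\in[0,1]$.
\begin{enumerate}
\item[(i)] $0\le1-\sqrt x\,p(x)\le|f(x)|+2\eta$, and $|f(x)|\le\eta$ if $x\ge36/a^2$.
\item[(ii)] $\min(1/4,\,a^2x/16)\le g(x)\le1$, and $1-g(x)\le4\eta$ if $x\ge4/a^2$.
\item[(iii)] $|g(x)-\tilde g(x)|\le5\eta$ for a rational function $\tilde g$ without poles in $[0,1]$ whose numerator and denominator have degree at most $50\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $\varphi(\sin\vartheta)=\sin(a\vartheta)/(a\sin\vartheta)$. This is an even polynomial of degree $a-1$ with $\varphi(0)=1$ and $|\varphi(y)|\le1/(ay)$ on $(0,1]$. All its zeros are real, and the smallest positive one is $\sin(\pi/a)\ge2/a$. Hence $\varphi$ decreases on $[0,2/a]$. On this interval $\varphi(\sin\vartheta)\ge\sin(a\vartheta)/(a\vartheta)$. Since $a\arcsin(1/a)\le1.02$ and $a\arcsin(2/a)\le2.19$, we get
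\[
 \varphi\ge4/5\ \text{ on }[0,1/a],\qquad\varphi\ge1/3\ \text{ on }[0,2/a].
\]
Define $p$ and $f$ by
\[
 yp(y^2)=\psi(y):=\frac{\int_0^y\varphi^{2\nu}}{\int_0^1\varphi^{2\nu}},\qquad f(y^2)=(3\varphi(y))^\nu .
\]
The function $\psi$ increases from $0$ to $1$ on $[0,1]$, and for $y\ge2/a$
\[
 1-\psi(y)\le\frac{(2/a)\,4^{-\nu}}{(1/a)\,(4/5)^{2\nu}}\le2\eta .
\]
Moreover, $f(y^2)\ge1$ for $y\le2/a$ and $|f(y^2)|\le\eta$ for $y\ge6/a$. This proves~(i). On $[0,2/a]$ the function $\psi$ is concave, and $\psi(2/a)\ge1/2$. Thus $\psi(y)\ge\min(1/2,ay/4)$, and~(ii) follows from $g(y^2)=\psi(y)^2$.

For~(iii), write $1-g(x)=G(\xi)$ with $\xi=a^2x/4$. The polynomial $1-\psi(y)^2$ has degree at most $4\nu a$ and is bounded by one on $[-1,1]$. By Bernstein's growth inequality its modulus at a complex point $y$ is at most
\[
 \bigl(|y|+\sqrt{1+|y|^2}\bigr)^{4\nu a}\le e^{4\nu a|y|}.
\]
Hence $|G(\xi)|\le e^{32\nu}$ for $|\xi|=16$, and the coefficient of $\xi^i$ in $G$ has modulus at most $e^{32\nu}16^{-i}$. Let $k=50\nu$, let $G_k$ be the sum of the terms of degree less than $k$, and put
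\[
 \tilde G(\xi)=\frac{G_k(\xi)}{1+(\xi/2)^k},\qquad\tilde g(x)=1-\tilde G(\xi).
\]
For $0\le\xi\le8$ we have $|G-G_k|\le2e^{32\nu}2^{-k}\le\eta$. Division by $1+(\xi/2)^k$ changes $G$ by at most $2^{-k}$ if $\xi\le1$, and by at most $|G|\le4\eta$ if $\xi\ge1$. So $|G-\tilde G|\le5\eta$ for $\xi\le8$. For $\xi\ge8$ we have $|G_k|\le2e^{32\nu}(\xi/8)^k$. Therefore $|\tilde G|\le2e^{32\nu}4^{-k}\le\eta$, while $|G|\le4\eta$.
\end{proof}

\section{Inverse factors of linear size}\label{sec:trace}
Our first bound charges each eigenvalue separately. The condition number does not appear in it.

\begin{theorem}\label{thm:trace}
Let $S$ be local with multiplicity at most $\gamma$ and eigenvalues $\lambda_1,\dots,\lambda_n\in(0,1]$, and let $0<\varepsilon\le1/2$. There is an $n\times n$ matrix $Z$ with $\|I-Z^*SZ\|\le\varepsilon$ and
\begin{equation}\label{eq:trace}
 \nnz(Z)\le C\sum_{k=1}^n\lambda_k^{-d/2}\,\log^d\!\Bigl(\frac{\log(4/\lambda_k)}{\varepsilon}\Bigr).
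\end{equation}
\end{theorem}
\begin{proof}
We construct a unitary matrix $U$ for which $S^{-1/2}U$ has a sparse approximation. For $j\ge0$ let
\[
 \nu_j=\bigl\lceil\log_2\bigl(3^{d+2}(j+1)/\varepsilon\bigr)\bigr\rceil,\qquad\mu_j=144\,\nu_j^2\,4^{-j}.
\]
The cubes of level $j$ are the dyadic cubes of side $2^j$. To each of them we assign spaces $V_Q$ and $W_Q$ of vectors supported in $Q$. At level $0$, the space $V_Q$ contains all such vectors and $W_Q=\{0\}$. At level $j\ge1$, let $Y_Q$ be the sum of the spaces $V_{Q'}$ over the $2^d$ subcubes $Q'$ of $Q$. Let $W_Q$ consist of the vectors in $Y_Q$ that are orthogonal to all eigenvectors of $S_{Q^+}$ with eigenvalue at most $\mu_j$. Let $V_Q$ be the orthogonal complement of $W_Q$ in $Y_Q$.

At every level $\dim V_Q\le N_{S_{Q^+}}(\mu_j)$. At level $0$ this holds because $\mu_0>1$. By Lemma~\ref{lem:cubes}(ii), the spaces $V_Q$ of level $j$ have total dimension at most $4^dN_S(\mu_j)$, and so they vanish once $\mu_j<\lambda_1$. The spaces $W_Q$ of all levels therefore form an orthogonal decomposition of $\mathbb C^n$. Let the columns of $U_j$ be orthonormal bases of the spaces $W_Q$ of level $j$. Then $U=[U_1\ U_2\ \cdots]$ is unitary, and $U_j$ has at most $4^dN_S(\mu_{j-1})$ columns.

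If $\mu_j\ge1$, then $U_j$ is empty. Otherwise $2^j/\nu_j>12$, and we choose an odd integer $a$ between $2^{j-1}/\nu_j$ and $2^j/\nu_j$. Let $p_j$ and $f_j$ be given by Lemma~\ref{lem:poly} for $a$ and $\nu_j$. Their degrees are at most $2^j$, and $36/a^2\le\mu_j$. Put
\[
 Z_j=p_j(S)U_j,\qquad Z=[Z_1\ Z_2\ \cdots].
\]

For $v\in W_Q$, Lemma~\ref{lem:cubes}(i) gives $f_j(S)v=f_j(S_{Q^+})v$. This vector is supported in $Q^+$, and by the definition of $W_Q$ its norm is at most $2^{-\nu_j}\|v\|$. Each index lies in $3^d$ of the sets $Q^+$, so $\|f_j(S)U_j\|\le3^{d/2}2^{-\nu_j}$. Applying Lemma~\ref{lem:poly}(i) in an eigenbasis of $S$ gives
\[
 \|U_j-S^{1/2}Z_j\|\le\|f_j(S)U_j\|+2^{1-\nu_j}\le(3^{d/2}+2)\,2^{-\nu_j}\le\frac{4\varepsilon}{27(j+1)} .
\]
Summing the squares yields $\|U-S^{1/2}Z\|\le\varepsilon/3$. Hence $\|I-Z^*SZ\|\le2\varepsilon/3+\varepsilon^2/9\le\varepsilon$.

Each column of $Z_j$ is supported in one set $Q^+$ and has at most $\gamma3^d2^{jd}$ entries. Therefore
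\[
 \nnz(Z)\le C\sum_{j\ge0}2^{jd}N_S(\mu_j)=C\sum_{k=1}^n\ \sum_{j:\ \mu_j\ge\lambda_k}2^{jd}.
\]
The condition $\mu_j\ge\lambda$ means $2^j\le12\nu_j\lambda^{-1/2}$. Since $\nu_j\le C2^{j/2}/\varepsilon$, it implies $j\le C\log(2/(\lambda\varepsilon))$, and hence $\nu_j\le C\log(\varepsilon^{-1}\log(4/\lambda))$. The inner sum is at most twice its largest term, and~\eqref{eq:trace} follows.
\end{proof}

\begin{corollary}\label{cor:linear}
Let $S$ be as in Theorem~\ref{thm:trace} and assume that $N_S(\lambda)\le Kn\lambda^{s/2}$ for all $\lambda>0$. For fixed $d,\gamma,K,s$, and $\varepsilon$ there is a matrix $Z$ satisfying~\eqref{eq:error} with
\[
 \nnz(Z)=O(n)\ \text{ if }s>d,\qquad\nnz(Z)=O\bigl(n\log n\,(\log\log n)^d\bigr)\ \text{ if }s=d .
\]
\end{corollary}
\begin{proof}
The assumption gives $\lambda_k\ge(k/(Kn))^{2/s}$. Insert this in~\eqref{eq:trace}.
\end{proof}

The first case allows the condition number to grow like $n^{2/s}$. Theorem~\ref{thm:lattice} below shows that it cannot be extended to $s=d$, and that the rotation $U$ cannot be left out of the construction.

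\section{Recursive refinement and elimination}\label{sec:algorithm}
The proof of Theorem~\ref{thm:trace} uses eigenvectors of large submatrices and takes no advantage of small cuts. We now give a recursion that does not need such eigenvectors and exploits both effects in~\eqref{eq:Phi}. At each level we refine with the polynomial of Lemma~\ref{lem:poly}, cut the system into cubes, and eliminate every variable that does not interact across a cut.

We count arithmetic operations on matrix entries, including square roots and comparisons, in exact arithmetic. Let $\omega\in(2,3]$ be such that matrices of order $M$ can be multiplied in $O(M^\omega)$ operations. The value $\omega=2.38$ is admissible~\cite{CW}. Inverse Cholesky factors have the same order of cost. We also use that, for a Hermitian matrix $H$ of order $M$ with $\|H\|\le1$, a unitary $U$ and a real diagonal $D$ with $\|H-UDU^*\|\le\zeta$ can be computed deterministically in $O(M^\omega\operatorname{polylog}(M/\zeta))$ operations~\cite{Sobczyk}. The cited algorithm returns a nearly unitary $U$. A Cholesky orthonormalization makes it unitary, at the price of a factor polynomial in $M$ in the tolerance.

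Let $\kappa\ge8$ and $0<\varepsilon\le1/2$ be given, and put $L=\log(\kappa/\varepsilon)$. Let $a$ be the smallest odd integer not less than $8\exp\sqrt{L\log L}$, and put
\[
 \tau=a^2/32,\qquad J=\lceil\log\kappa/\log\tau\rceil .
\]
Let $\nu$ be the smallest integer for which $\delta:=24\cdot3^d\kappa\,2^{-\nu}\le\varepsilon/(2J)$. Put $\eta=2^{-\nu}$ and $b=2\nu a$, and let $p$ and $g$ be given by Lemma~\ref{lem:poly}. Both have degree at most $b$. We write $x\lesssim y$ if
\[
 x\le\exp\bigl(C\sqrt{L\log L}\bigr)\,y ,
\]
where $C$ may also depend on $\omega$. This factor is $(\kappa/\varepsilon)^{o(1)}$ and does not depend on $n$.

The \emph{boundary layer} of a cube consists of its sites that have a neighbor outside the cube. The method is given in Algorithm~\ref{alg:main}.

\begin{algorithm}
\caption{Inverse factorization by refinement and elimination}\label{alg:main}
\begin{algorithmic}[1]
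\Procedure{refine-eliminate}{$A$}
\State \textbf{if} $A$ is empty \textbf{then return} the empty matrix
\State Among the $b^d$ shifts of the grid of side $b$, choose one with the fewest indices in boundary layers
\State $B=p(A)\,A\,p(A)$
\For{each cube $Q$}
\State Let $B_Q$ be the block of $B$ with columns in $Q$ and rows outside $Q$
\State Diagonalize $B_Q^*B_Q$ with error $\eta^2$ by a unitary $U_Q$
\State Call a column of $U_Q$ \emph{active} if its eigenvalue exceeds $30\eta^2$, and \emph{passive} otherwise
\EndFor
\State With $U=\diag(U_Q)$, form $\hat B$ from $U^*BU$ by deleting all entries that couple a passive variable to another cube
\State Eliminate the passive variables cube by cube, $G^*\hat BG=\diag(I,A')$
\State Give each active variable the grid coordinates of its cube as its new site
\State $X=p(A)\,U\,G$
\State \Return $X\diag(I,\,$\Call{refine-eliminate}{$A'$}$)$
\EndProcedure
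\end{algorithmic}
\end{algorithm}

In the elimination step, write the diagonal block of $\hat B$ for the cube $Q$ with the passive variables first, and define $G_Q$ accordingly:
\[
 \begin{bmatrix}D&E\\E^*&F\end{bmatrix},\qquad
 G_Q=\begin{bmatrix}Z_D&-D^{-1}E\\0&I\end{bmatrix}.
\]
Here $Z_D$ is the inverse Cholesky factor of $D$. The matrix $G$ is $\diag(G_Q)$ with all passive columns moved to the front. Since passive variables are coupled only within their own cube, $A'$ is the Schur complement of $\hat B$ on the active variables. By the \emph{product form} of the result we mean the list of the matrices $X$ of all levels.

\begin{theorem}\label{thm:algorithm}
Let $S$ be local with multiplicity at most $\gamma$ and $\kappa^{-1}I\le S\le I$. Algorithm~\ref{alg:main} returns an $n\times n$ matrix $Z$ with $\|I-Z^*SZ\|\le\varepsilon$, and the following hold.
\begin{enumerate}
\item[(i)] $\nnz(Z)\lesssim\Phi(S)$.
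\item[(ii)] The product form is computed, and $Z$ or $Z^*$ is applied to a vector, in $\lesssim\tr S^{-(d-1)(\omega-1)/2}$ operations.
\item[(iii)] If $(d-1)(\omega-1)\le d$, then all nonzero entries of $Z$ are computed in $\lesssim\Phi(S)$ operations.
\end{enumerate}
\end{theorem}

The condition in~(iii) holds for $d\le2$ with ordinary matrix multiplication and for $d=3$ with $\omega\le5/2$. The proof rests on two bounds for the number of active variables in a cube, one by its number of small eigenvalues and one by its cut size.

\begin{lemma}\label{lem:level}
Let $A$ be local, of order $n_A$ and multiplicity $m$, with $\kappa^{-1}I\le A\le I$. One level of Algorithm~\ref{alg:main} produces a local matrix $A'$ with $\kappa^{-1}I\le A'\le I$ and
\begin{gather}
 (1-\delta)\diag(I,A')\le X^*AX\le(1+\delta)\diag(I,A'),\label{eq:level_error}\\
 N_{A'}(\mu)\le N_A(\mu/\tau)\quad\text{for }\mu<1/8 .\label{eq:level_spectrum}
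\end{gather}
Its order $n'$ and multiplicity $m'$ satisfy
\begin{equation}\label{eq:level_size}
 n'\le4^dN_A\Bigl(\frac1{8\tau}\Bigr),\qquad n'\le\frac{100d}{a}\,n_A,\qquad m'\le200\,d\,\nu\,b^{d-1}m .
\end{equation}
\end{lemma}
\begin{proof}
The matrix $B=g(A)$ couples only equal or neighboring cubes. The same is then true of $A'$, so $A'$ is local. By Lemma~\ref{lem:poly}(ii), $B\le I$ and
\[
 \lambda_k(B)\ge\min(1/4,\,2\tau\lambda_k(A))\ge1/\kappa .
\]

The matrix $B_Q$ has norm at most $\sqrt{31}\,\eta<6\eta$ on the span of the passive columns. The deletion therefore changes each off-diagonal block by at most $12\eta$. There are fewer than $3^d$ such blocks in each block row, so
\[
 \|\hat B-U^*BU\|\le12\cdot3^d\eta=\delta/(2\kappa).
\]
It follows that $\hat B\ge\frac12U^*BU\ge I/(2\kappa)$. Hence $-\delta\hat B\le U^*BU-\hat B\le\delta\hat B$, and congruence with $G$ gives~\eqref{eq:level_error}.

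The Schur complement $A'$ is bounded above by the active block of $\hat B$. That block is also a principal submatrix of $U^*BU$, so $A'\le I$. The inverse of $A'$ is a principal submatrix of $\hat B^{-1}$, and interlacing gives
\[
 \lambda_k(A')\ge\lambda_k(\hat B)\ge\min(1/8,\,\tau\lambda_k(A)).
\]
This proves~\eqref{eq:level_spectrum} and $A'\ge\kappa^{-1}I$.

Let $k_Q$ be the number of active variables in $Q$. By Weyl's perturbation inequality, $B_Q$ has at least $k_Q$ singular values greater than $5\eta$. By Lemma~\ref{lem:cubes}(i), the nonzero part of $B_Q$ is a submatrix of $g(A_{Q^+})-I$. Lemma~\ref{lem:poly}(ii) therefore gives
\[
 k_Q\le N_{A_{Q^+}}(4/a^2).
\]
Since $4/a^2=1/(8\tau)$, Lemma~\ref{lem:cubes}(ii) yields the first bound in~\eqref{eq:level_size}.

Next let $e_Q$ be the number of indices in the boundary layer of $Q$. Let $A^\circ$ be $A$ with the couplings between $Q$ and its complement removed. Its spectrum lies in $[0,1]$, and $\rank(A-A^\circ)\le2e_Q$. The function $\tilde g$ of Lemma~\ref{lem:poly}(iii) is a product of at most $50\nu$ rational functions of degree at most one without poles in $[0,1]$. By the resolvent identity, the values of each factor at $A$ and at $A^\circ$ differ by a matrix of rank at most $2e_Q$. Telescoping the product gives
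\[
 \rank\bigl(\tilde g(A)-\tilde g(A^\circ)\bigr)\le100\,\nu\,e_Q .
\]
The matrix $\tilde g(A^\circ)$ does not couple $Q$ to its complement. So $B_Q$ is within $5\eta$ of a matrix of rank at most $100\nu e_Q$, and $k_Q\le100\nu e_Q$. A boundary layer has at most $2db^{d-1}$ sites, which gives the third bound in~\eqref{eq:level_size}. Averaging over the shifts shows that the chosen grid has $\sum_Qe_Q\le2dn_A/b$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
We have $\nu=O(L)$ and $J\le1+\sqrt{L/\log L}$. Every fixed power of $b$, of $\tau$, and of $(C\nu)^J$ is therefore $\lesssim1$. In particular, $b^j\lesssim\tau^{j/2}$ for $j\le J$.

Let $A_0=S,A_1,\dots$ be the matrices of the successive levels, with orders $n_j$, multiplicities $m_j$, and transformations $X_j$. By~\eqref{eq:level_spectrum} and~\eqref{eq:level_size}, $n_j\le4^dN_S(\tau^{-j}/8)$ for $j\ge1$. Hence $n_J=0$. By~\eqref{eq:level_error}, the spectrum of $Z^*SZ$ then lies between $(1-\delta)^J\ge1-\varepsilon$ and $(1+\delta)^J\le1+\varepsilon$.

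The bounds in~\eqref{eq:level_size} also give, for $0\le i\le j\le J$,
\begin{equation}\label{eq:sizes}
 n_i\le4^dN_S(\tau^{-i}),\qquad n_j\lesssim\tau^{-(j-i)/2}n_i,\qquad m_j\lesssim\tau^{j(d-1)/2}.
\end{equation}
Put $R=\tau^{j/2}$. For $1\le r\le R$, let $i$ be the smallest integer with $\tau^{i/2}\ge r$. The first two bounds show that $Rn_j\lesssim\tau^{i/2}N_S(\tau^{-i})\lesssim rN_S(r^{-2})$. Taking the infimum over $r$ gives
\begin{equation}\label{eq:Phi_level}
 n_j\,\tau^{jd/2}\lesssim\Phi(S).
\end{equation}

(i) Split $X_j=[X_j^{\rm p}\ X_j^{\rm a}]$ into passive and active columns. Then $Z=[Z_0\ \cdots\ Z_{J-1}]$ with
\begin{equation}\label{eq:product}
 Z_j=X_0^{\rm a}\cdots X_{j-1}^{\rm a}X_j^{\rm p},
\end{equation}
and $Z_j$ has at most $n_j$ columns. A cube of level $i$ corresponds to a box of side $b^{i+1}$ in the original lattice. The columns of $X_i$ that belong to a cube are supported in that cube and its neighbors.

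Evaluate~\eqref{eq:product} from right to left for the columns that belong to one cube $Q$ of level $j$. Their support grows by at most $b^{j+1}+b^j+\dots+b\le2b^{j+1}$ in each direction. It thus stays in a box $\Omega_Q$ of side $5b^{j+1}$. Hence $\nnz(Z_j)\le\gamma(5b^{j+1})^dn_j\lesssim\Phi(S)$ by~\eqref{eq:Phi_level}.

(ii) At level $j$ let $M_Q\le(3b)^dm_j$ be the number of indices in $Q^+$, so that $\sum_QM_Q\le3^dn_j$. By Lemma~\ref{lem:cubes}(i), the work for $Q$ consists of $O(b)$ products, one diagonalization, and one inverse Cholesky factorization of matrices of order at most $M_Q$. Since $\log(M_Q/\eta)=O(L)$, the cost of level $j$ is
\begin{equation}\label{eq:level_cost}
 \lesssim\sum_QM_Q^\omega\lesssim n_jm_j^{\omega-1}\lesssim n_j\,\tau^{j(d-1)(\omega-1)/2}.
\end{equation}
A product of $X_j$ or $X_j^*$ with a vector costs $O(\sum_QM_Q^2)$, which is no more. Now use~\eqref{eq:sizes} and the inequality $\mu^{-\sigma}N_S(\mu)\le\tr S^{-\sigma}$, valid for $\sigma\ge0$.

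(iii) Under the stated condition, \eqref{eq:level_cost} is $\lesssim\Phi(S)$ by~\eqref{eq:Phi_level}. It remains to evaluate~\eqref{eq:product}. Let $Q$ be a cube of level $j$ with $\ell_Q$ passive columns, and let $i<j$. Multiplication by $X_i^{\rm a}$ takes one dense product for each cube $Q'$ of level $i$ in $\Omega_Q$, and there are at most $(5b^{j-i})^d$ of these. Taking the columns in groups of $M_{Q'}$, such a product costs $O(M_{Q'}^\omega+\ell_QM_{Q'}^{\omega-1})$.

Each $Q'$ lies in at most $5^d$ of the boxes $\Omega_Q$ of level $j$. The sum of the first terms is therefore bounded as in~\eqref{eq:level_cost} for level $i$. Since $\sum_Q\ell_Q\le n_j$, the sum of the second terms is
\[
 \lesssim n_j\,\tau^{(j-i)d/2}\,\tau^{i(d-1)(\omega-1)/2}\le n_j\,\tau^{jd/2}\lesssim\Phi(S).
\]
There are fewer than $J^2$ pairs $i<j$, and the proof is complete.
\end{proof}

\subsection{Exponential decay and linear systems}\label{sec:consequences}
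Theorem~\ref{thm:algorithm} extends to the exponentially decaying matrices considered in~\cite{RAKR}, when the distance is Euclidean.

\begin{corollary}\label{cor:decay}
Let $\kappa^{-1}I\le S\le I$ and $|S_{ij}|\le Ke^{-\alpha\|x_i-x_j\|}$ with $\alpha>0$, where every unit cube contains at most $\gamma$ of the points $x_i\in\mathbb R^d$. Then the conclusions of Theorem~\ref{thm:algorithm} hold for a factor computed from a truncation of $S$, with constants that also depend on $K$ and $\alpha$.
\end{corollary}
\begin{proof}
Delete the entries beyond a distance $O(L)$, chosen so that the absolute row sums of the deleted part are at most $\varepsilon/(4\kappa)$. The result $\tilde S$ satisfies $(1-\varepsilon/4)S\le\tilde S\le(1+\varepsilon/4)S$. The matrix $\tilde S/2$ has its spectrum in $[1/(4\kappa),1]$ and is local with multiplicity $O(L^d)$. The proof of Theorem~\ref{thm:algorithm} uses the initial multiplicity only through the bound $m_0\lesssim1$, which still holds.

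Apply the theorem to $\tilde S/2$ with accuracy $\varepsilon/2$ and divide the factor by $\sqrt2$. This gives~\eqref{eq:error}. Since $N_{\tilde S/2}(\lambda)\le N_S(4\lambda)$, we have $\Phi(\tilde S/2)\le2^d\Phi(S)$, and the trace in~(ii) also changes by at most a constant factor.
\end{proof}

\begin{corollary}\label{cor:solver}
Fix $d,\gamma,K$, and $s>0$ with $s\ge(d-1)(\omega-1)$. Let $S$ be local with multiplicity at most $\gamma$, with $0<S\le I$, and with $N_S(\lambda)\le Kn\lambda^{s/2}$ for all $\lambda>0$. Then $Su=y$ can be solved to relative error $2^{-k}$ in the energy norm in $k\,n^{1+o(1)}$ operations.
\end{corollary}
\begin{proof}
We have $\lambda_i\ge(i/(Kn))^{2/s}$. We may therefore take $\kappa=\max(8,(Kn)^{2/s})$, and the trace in Theorem~\ref{thm:algorithm}(ii) is $O(n\log n)$. With $\varepsilon=1/2$, each step $u\leftarrow u+ZZ^*(y-Su)$ at least halves the error in the energy norm.
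\end{proof}

With $\omega=2.38$ the condition is $s\ge1.38$ in two dimensions and $s\ge2.76$ in three. Both are weaker than Weyl's law. The hypothesis is preserved, after rescaling, when a bounded local positive semidefinite matrix is added to $S$. For $d\le3$ it thus covers a lattice Laplacian plus arbitrary local penalty or observation terms of bounded norm.

\section{Lower bounds}\label{sec:lower}
In this section we allow $Z$ to have any number of columns and require only that
\begin{equation}\label{eq:weak}
 \tfrac12S^{-1}\le ZZ^*\le2S^{-1}.
\end{equation}
Every square matrix that satisfies~\eqref{eq:error} with $\varepsilon\le1/2$ satisfies~\eqref{eq:weak}. Two consequences of~\eqref{eq:weak} will be used. Each column $z$ has $z^*Sz\le2$, because $zz^*\le2S^{-1}$. If $S$ is block diagonal, then the rows of $Z$ that belong to one block satisfy~\eqref{eq:weak} for that block, so lower bounds add over direct sums.

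\subsection{An arbitrary density of states}
\begin{theorem}\label{thm:lower}
Let $\rho:(0,1]\to[0,1]$ be nondecreasing with $\rho(1)=1$, and let $R\ge1$. There are real local matrices $S$ of arbitrarily large order $n$ and multiplicity at most two, with $0<S\le I$ and $N_S(\lambda)\le n\rho(\lambda)$ on $(0,1]$, such that every $Z$ satisfying~\eqref{eq:weak} has
\[
 \nnz(Z)\ge c\,n\,R^{d-1}\inf_{1\le r\le R}r\rho(r^{-2}).
\]
The constant $c>0$ depends only on $d$.
\end{theorem}

The supremum of the right-hand side over $R$ is $c$ times~\eqref{eq:Phi} with $n\rho$ in place of $N_S$. Thus, if $\rho$ vanishes below $1/\kappa$ and $\gamma\ge2$, Theorems~\ref{thm:algorithm} and~\ref{thm:lower} determine the worst case over the class $N_S\le n\rho$ up to a factor $(\kappa/\varepsilon)^{o(1)}$. Together with Corollary~\ref{cor:linear} they give~\eqref{eq:phases}.

The examples consist of $h^{d-1}$ parallel tubes of width $w$. Along their length the tubes are mixed by rotations. These leave the spectrum unchanged but force every vector in the lowest eigenspace to occupy a fixed fraction of the volume.

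\begin{lemma}\label{lem:tubes}
Let $d\ge2$ and let $h,w\ge1$ be integers. There is a real local matrix $S_0$, of order $n_0$ and multiplicity at most two, such that
\begin{enumerate}
\item[(i)] $(c_0/(hw))^2I\le S_0\le I$;
\item[(ii)] $N_{S_0}(r^{-2})\le Cn_0\,(w^{1-d}r^{-1}+r^{-d})$ for all $r\ge1$;
\item[(iii)] every $Z$ that satisfies~\eqref{eq:weak} for $S_0$ has $\nnz(Z)\ge c\,n_0h^{d-1}$.
\end{enumerate}
The constants $c_0\in(0,1)$, $c$, and $C$ depend only on $d$.
\end{lemma}
\begin{proof}
\emph{The rotations.} By Kashin's theorem~\cite{Kashin}, in the form given in~\cite[Lecture~4]{Ball}, there is a real orthogonal $h\times h$ matrix $V$ with
\[
 \|x\|_1+\|Vx\|_1\ge c_1\sqrt h\,\|x\|\quad\text{for all }x,
\]
where $c_1>0$ is an absolute constant. Real and imaginary parts show that this holds for complex $x$ as well, after a change of $c_1$. The inequality passes to tensor products, as observed in~\cite{IS}:
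\begin{equation}\label{eq:kashin}
 \sum_{e\in\{0,1\}^{d-1}}\|(V^{e_1}\otimes\dots\otimes V^{e_{d-1}})x\|_1\ge(c_1\sqrt h)^{d-1}\|x\| .
\end{equation}
Indeed, suppose that $\|K_1x\|_1\ge\beta_1\|x\|$ and $\|K_2x\|_1\ge\beta_2\|x\|$ for all $x$, and let $Y=XK_2^T$. The entries of $K_1Y$ have absolute sum at least $\beta_1\sum_j\|Y_{\cdot j}\|$. By Minkowski's inequality this is at least $\beta_1(\sum_i\|Y_{i\cdot}\|_1^2)^{1/2}\ge\beta_1\beta_2\|X\|_F$. Induction gives~\eqref{eq:kashin}.

\emph{The matrix.} The indices are triples $(t,i,y)$. Here $t\in\{1,\dots,T\}$ is the position along the tubes, $i\in\{1,\dots,h\}^{d-1}$ labels the tube, and $y\in\{1,\dots,w\}^{d-1}$ is the position in its cross section. Thus $n_0=Th^{d-1}w^{d-1}$. For a vector $u$ let $u_t$ be its part at position $t$. Let $\Delta$ be the graph Laplacian of the grid $\{1,\dots,w\}^{d-1}$. Given real orthogonal matrices $W_1,\dots,W_T$ acting on the tube labels, define $H$ by
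\[
 u^*Hu=\sum_{t<T}\|(W_{t+1}^*\otimes I)u_{t+1}-(W_t^*\otimes I)u_t\|^2+\sum_tu_t^*(I\otimes\Delta)u_t .
\]
Whatever the $W_t$ are, $H$ is orthogonally similar to a direct sum of $h^{d-1}$ graph Laplacians of the grid $\{1,\dots,T\}\times\{1,\dots,w\}^{d-1}$.

We let $W_t$ visit all $2^{d-1}$ tensor products in~\eqref{eq:kashin}, changing one factor at a time, and rest at each of them for $hw$ values of $t$. A change multiplies one factor by $V$ or $V^{-1}$. By parallel Givens elimination~\cite{SK}, an orthogonal matrix of order $h$ is a product of at most $2h$ layers, each block diagonal with orthogonal blocks of order one or two. A layer thus mixes disjoint pairs of adjacent tubes.

At rest, the index $(t,i,y)$ has the site $(t,wi+y)$. Each layer is given $2w+1$ steps in $t$. In the first $w$ steps one tube of each pair moves onto its partner, by one lattice unit per step. In the next step $W_t$ is multiplied from the left by the layer. In the last $w$ steps the tube moves back. The only couplings in $H$ are those of $\Delta$ and of $W_{t+1}W_t^*\otimes I$. Hence $H$ is local with multiplicity at most two, and $hw\le T\le7\cdot2^{d-1}hw$.

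\emph{The kernel.} The kernel of $H$ has dimension $h^{d-1}$ and consists of the vectors with $u_t=(W_tx)\otimes\mathbf 1$. For these, $\|u\|^2=Tw^{d-1}\|x\|^2$, and~\eqref{eq:kashin} gives $\|u\|_1\ge hw\cdot w^{d-1}(c_1\sqrt h)^{d-1}\|x\|$. Hence
\[
 \|u\|_1\ge2\theta\sqrt{n_0}\,\|u\|
\]
with $\theta\in(0,1)$ depending only on $d$.

Let $\Omega$ be a set of at most $\theta^2n_0$ indices. By the Cauchy--Schwarz inequality, the part of $u$ outside $\Omega$ has norm at least $\theta\|u\|$. So the smallest angle between the kernel and the coordinate subspace of $\Omega$ has sine at least $\theta$. With $P$ the orthogonal projector onto the kernel, this means that
\begin{equation}\label{eq:angle}
 \|(I-P)v\|\ge\theta\|v\|\quad\text{if $v$ has at most $\theta^2n_0$ nonzero entries.}
\end{equation}

\emph{The spectrum.} Put $\sigma=\theta^2/(8T^2)$ and $S_0=(H+\sigma I)/(5d)$. Since $\|H\|\le4d$, (i) holds. The eigenvalues of the Laplacian of a path with $T$ vertices are $4\sin^2(\pi k/(2T))\ge4k^2/T^2$ for $0\le k<T$. If $N_{S_0}(r^{-2})>0$, then $r\le CT$, and therefore
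\[
 N_{S_0}(r^{-2})\le h^{d-1}\Bigl(1+\frac{CT}r\Bigr)\Bigl(1+\frac{Cw}r\Bigr)^{d-1}\le Ch^{d-1}\frac Tr\Bigl(1+\frac{w^{d-1}}{r^{d-1}}\Bigr).
\]
This is~(ii).

\emph{The factor.} Scaling does not affect sparsity, so assume that $Z$ satisfies~\eqref{eq:weak} for $H+\sigma I$. A \emph{cell} is a set of $w^{d-1}$ indices with fixed $(t,i)$. Let $\Pi$ be the orthogonal projector that averages over each cell. It commutes with $H$, and $P\le\Pi$. We claim that each column $z$ of $Z$ satisfies
\begin{equation}\label{eq:column}
 \|Pz\|^2\le\frac2{\theta^2}\|(\Pi-P)z\|^2+\frac{4q}\sigma,\qquad q=\frac{\nnz(z)}{\theta^2n_0}.
\end{equation}
If $q>1/2$, this follows from $\sigma\|z\|^2\le2$.

Let $q\le1/2$. Call a cell heavy if it contains more than $qw^{d-1}$ nonzero entries of $z$, and light otherwise. Write $\Pi z=v+v'$, with $v$ supported on the heavy cells and $v'$ on the light ones. The heavy cells contain at most $\theta^2n_0$ indices, so~\eqref{eq:angle} applies to $v$. For the restriction $\zeta$ of $z$ to a light cell, the Cauchy--Schwarz inequality gives $\|\Pi\zeta\|^2\le q\|\zeta\|^2$. The nonzero eigenvalues of $\Delta$ are at least $4/w^2$, so
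\[
 \|\Pi\zeta\|^2\le2q\|\zeta-\Pi\zeta\|^2\le\tfrac12qw^2\,\zeta^*\Delta\zeta .
\]
Summing over the light cells and using $z^*Hz\le2$ gives $\|v'\|^2\le qw^2$. By~\eqref{eq:angle}, $\theta\|v\|\le\|(\Pi-P)z\|+\|v'\|$. Consequently,
\[
 \|Pz\|\le\|v\|+\|v'\|\le\theta^{-1}\bigl(\|(\Pi-P)z\|+2\|v'\|\bigr).
\]
Squaring and using $8w^2/\theta^2\le1/\sigma$ proves~\eqref{eq:column}.

We now sum~\eqref{eq:column} over the columns. By~\eqref{eq:weak}, the left-hand sides add up to $\tr(PZZ^*)\ge h^{d-1}/(2\sigma)$. On the range of $\Pi-P$, the eigenvalues of $H$ are the nonzero eigenvalues of the path, each repeated $h^{d-1}$ times. Again by~\eqref{eq:weak},
\[
 \frac2{\theta^2}\tr\bigl((\Pi-P)ZZ^*\bigr)\le\frac{4h^{d-1}}{\theta^2}\sum_{k\ge1}\frac{T^2}{4k^2}\le\frac{2h^{d-1}T^2}{\theta^2}=\frac{h^{d-1}}{4\sigma}.
\]
It follows that $\nnz(Z)\ge\theta^2n_0h^{d-1}/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
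Put
\[
 \alpha=\inf_{1\le r\le R}r\rho(r^{-2}),\qquad\beta=\inf_{1\le r\le R}r^d\rho(r^{-2}).
\]
Then $\alpha\le\beta\le1$ and $\beta\le\alpha R^{d-1}$. Every $Z$ satisfying~\eqref{eq:weak} has at least $n$ nonzero entries. So $S=I$ suffices if $d=1$, $\alpha=0$, or $c_0R<1$. Otherwise take
\[
 w=\min\bigl(\lceil(\beta/\alpha)^{1/(d-1)}\rceil,\ \lfloor c_0R\rfloor\bigr),\qquad h=\lfloor c_0R/w\rfloor .
\]
Then $w^{d-1}$ lies between two constant multiples of $\beta/\alpha$, and $c_0R/2\le hw\le c_0R$. The matrix $S_0$ of Lemma~\ref{lem:tubes} has no eigenvalue below $R^{-2}$. For $1\le r\le R$,
\[
 N_{S_0}(r^{-2})\le\frac{Cn_0}\beta\Bigl(\frac\alpha r+\frac\beta{r^d}\Bigr)\le\frac{C_1n_0}\beta\,\rho(r^{-2})
\]
with a constant $C_1\ge1$. Let $S=\diag(S_0,I)$ have order $n=\lceil C_1n_0/\beta\rceil$, with the new indices at unused sites. Then $N_S\le n\rho$, and
\[
 \nnz(Z)\ge c\,n_0h^{d-1}\ge c\,n\beta(R/w)^{d-1}\ge c\,n\alpha R^{d-1}.
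\]
Direct sums of translated copies give arbitrarily large orders.
\end{proof}

\subsection{Simple lattices}
We finally consider nearest neighbor matrices on a cubic lattice, of the kind used as benchmarks in~\cite{RAKR}. We take the coupling at the limit of positive definiteness, where $N_S(\lambda)=O(n\lambda^{d/2})$.

\begin{theorem}\label{thm:lattice}
Let $S$ be the matrix on $\{1,\dots,R\}^d$, of order $n=R^d\ge2$, with diagonal entries $1/2$ and entries $-1/(4d)$ between nearest neighbors.
\begin{enumerate}
\item[(i)] Every $Z$ satisfying~\eqref{eq:weak} has $\nnz(Z)\ge c\tr S^{-d/2}\ge c'n\log n$.
\item[(ii)] Every square $Z$ with $\|S^{1/2}Z-I\|\le1/2$ has $\nnz(Z)\ge c\,n^{1+2/(d+2)}$.
\end{enumerate}
The constants $c,c'>0$ depend only on $d$.
\end{theorem}

By~(i), Theorem~\ref{thm:trace} is sharp for these matrices up to a factor $(\log\log n)^d$. By~(ii), approximations of the inverse square root need more entries by a power of $n$.

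\begin{proof}
The eigenvalues are indexed by $k\in\{1,\dots,R\}^d$ and lie between two constant multiples of $\|k\|^2/R^2$. Hence $N_S(\mu)\le Cn\mu^{d/2}$ and $\tr S^{-d/2}\ge cn\log n$. The normalized eigenvectors are products of sines, with squared entries at most $2^d/n$.

Let $P_\mu$ be the spectral projector of $S$ for $(0,\mu]$, and let $z$ have $\ell\ge1$ nonzero entries. Then
\[
 \|P_\mu z\|^2\le N_S(\mu)\frac{2^d}n\|z\|_1^2\le C_2\,\ell\,\mu^{d/2}\|z\|^2 .
\]
Define $\mu_0$ by $C_2\ell\mu_0^{d/2}=1/2$. At least half of $\|z\|^2$ belongs to eigenvalues above $\mu_0$, so
\begin{equation}\label{eq:faber}
 \mu_0\|z\|^2\le2z^*Sz .
\end{equation}

The eigenvalues above $\mu_0$ contribute at most $\mu_0^{-d/2}z^*Sz=2C_2\ell\,z^*Sz$ to $z^*S^{1-d/2}z$. For $i\ge0$, those in $(2^{-i-1}\mu_0,2^{-i}\mu_0]$ contribute at most $2^{d/2}C_2\ell\,2^{-i}\mu_0\|z\|^2$. With~\eqref{eq:faber} this gives
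\[
 z^*S^{1-d/2}z\le C\ell\,z^*Sz .
\]
Summing over the columns of $Z$ yields $\frac12\tr S^{-d/2}\le\tr(S^{1-d/2}ZZ^*)\le C\nnz(Z)$, which proves~(i).

For~(ii), let $v$ be the normalized eigenvector for $\lambda_1\le CR^{-2}$, and put $y=\lambda_1^{1/2}Z^*v$. Then $\|y-v\|\le1/2$. Let the column $z_i$ have $\ell_i$ nonzero entries. Since $z_i^*Sz_i\le9/4$, \eqref{eq:faber} gives $\|z_i\|^2\le C\ell_i^{2/d}$, and so
\[
 |y_i|^2\le\lambda_1\frac{2^d}n\,\ell_i\|z_i\|^2\le\frac{C\,\ell_i^{1+2/d}}{nR^2}.
\]
Let $\mathcal I$ be the set of indices with $\ell_i\le c_2R^{2d/(d+2)}$. For a small enough constant $c_2$, the part of $y$ on $\mathcal I$ has norm at most $1/4$. The part of $v$ on $\mathcal I$ then has norm at most $3/4$. At least $\frac7{16}2^{-d}n$ indices must therefore lie outside $\mathcal I$, and~(ii) follows.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
The earlier construction closest to ours is that of diffusion wavelets by Coifman and Maggioni~\cite{CM}. They compress powers of a local diffusion operator, using that the numerical rank falls while the range grows, and they apply this to Green's functions. The basis $U$ in Section~\ref{sec:trace} follows the pattern of~\cite{ABCR,TW}, with local eigenvectors in place of polynomials as vanishing moments. Local eigenvectors also define the spectral coarse spaces of domain decomposition~\cite{GenEO}. For elliptic operators, Sch\"afer, Sullivan, and Owhadi~\cite{SSO} prove that factors of nearly linear size exist, using analytic properties of the operator. Theorem~\ref{thm:trace} shows that locality and an upper bound of Weyl type are enough for this.

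The compression and elimination in Algorithm~\ref{alg:main} are those of hierarchical interpolative factorization~\cite{HY} and sparsified nested dissection~\cite{spaND}. Cost estimates for these methods rest on assumptions about the ranks that arise. Here the refinement step before each compression makes the ranks provably small, with bounds given by the spectrum of $S$ and by the cut size.

The matrix $H$ in Lemma~\ref{lem:tubes} encodes a circuit in the manner of Kitaev's clock Hamiltonian~\cite{KSV}. Kelner, Koehler, Meka, and Rohatgi~\cite{KKMR} use dense near-kernel vectors to rule out sparse preconditioners for the Lasso on graphs of large treewidth. We are not aware of earlier matching bounds for the size of inverse factors in terms of the condition number or the density of states.

Theorem~\ref{thm:lower} is a worst case statement, and individual matrices, such as diagonal ones, may have much sparser factors than $\Phi(S)$ suggests. The $O(n)$ bound of Corollary~\ref{cor:linear} concerns the number of entries. Our bound on the cost carries the additional factor $\exp(C\sqrt{L\log L})$, and we do not know whether this can be replaced by a power of $L$. The analysis assumes exact arithmetic, the constants have not been optimized, and we have made no numerical experiments.

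\end{document}
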